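\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Qb}{\mathcal Q}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Oc}{\mathcal O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Combining Exploration in Parameter and Action Space:\\ Sharper Dependence on Horizon and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vemula, Sun and Bagnell showed that a deterministic policy with $\E\|\nabla J\|^2\le\epsilon$ can be found in $\Oc(d^2/\epsilon^3)$ episodes by perturbing its $d$ parameters, or in $\Oc(p^2H^4/\epsilon^4)$ episodes by perturbing its $p$-dimensional actions over a horizon $H$. Under the assumptions of their action space theorem, we show that $\tilde\Oc(\min\{d^2,\,dpH,\,p^2H^{5/2}\}/\epsilon^3)$ episodes suffice. We also prove that every algorithm needs $\tilde\Omega(\min\{d,pH\}^2/\epsilon^3)$ episodes. The lower bound is attained if the objective stays smooth under Gaussian action noise. Without that condition a gap of at most $\sqrt H$ remains, but the exponent $5/2$ is exact for gradient estimators whose exploration does not adapt to the observed costs.
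\end{abstract}

\section{Introduction}

A learner that improves a policy without a model of the dynamics has to inject randomness somewhere. Black-box methods perturb the policy parameters and compare total costs. Policy gradient methods \cite{williams,silver} perturb the actions, and use the Jacobian of the policy to turn what they learn into a parameter update.

Vemula, Sun and Bagnell \cite{vsb} compared the two families by the number of episodes needed to reach $\E\|\nabla J(\theta)\|^2\le\epsilon$, where $J$ is the expected total cost. With $d$ parameters, $p$-dimensional actions and horizon $H$, they obtained $\Oc(d^2/\epsilon^3)$ for exploration in parameter space and $\Oc(p^2H^4/\epsilon^4)$ for exploration in action space. This suggests choosing whichever bound is smaller. We ask: \textit{can a learner that uses both kinds of exploration beat both bounds, and what dependence on dimension and horizon is unavoidable?}

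Later work has treated the two families separately. For smooth objectives with independent evaluation noise, the best black-box rate is still $d^2/\epsilon^3$ in our normalization \cite{hikima,liu}. Kumar et al.\ \cite{kumar} extended action perturbation to discounted problems. They use $\Oc(\epsilon^{-4})$ rollouts in total, or $\Oc(\epsilon^{-3})$ if the action values have Lipschitz Hessians. Montenegro et al.\ \cite{montenegro} compared the families under gradient domination. Lower bounds that grow with the horizon are known for particular policy gradient methods \cite{tu,bastani}. For general algorithms, Xia and Yuan \cite{xia} proved an $\Omega(d/\epsilon^2)$ bound in a black-box model where a sample can be reused, which is not possible with episodes.

We prove that, under the assumptions of the action space theorem of \cite{vsb},
\begin{equation}\label{eq:main}
\tilde\Oc\big(\min\{d^2,\ dpH,\ p^2H^{5/2}\}/\epsilon^3\big)
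\end{equation}
episodes suffice. Passing from $\epsilon^{-4}$ to $\epsilon^{-3}$ only takes a standard treatment of biased gradients. The gains in $d$ and $H$ come from two further observations.

First, an episode contains only $pH$ action coordinates, so it reveals little about a parameter perturbation of higher dimension. Replacing the perturbation by its posterior mean turns $d^2$ into $dpH$. Integrating out parameter noise is a known device for linear policies and last layers \cite{hoof,zhang}, and Rao--Blackwellization has been applied to evolution strategies \cite{nakashima}. What we add is a variance bound for every Lipschitz policy.

Second, the bias of action perturbation lies close to the span of a few sampled policy Jacobians. We explore in parameter space inside that span and in action space outside it. Perturbing within an informative subspace appears in \cite{guided,singhal}. Here the subspace serves to remove the bias of a second estimator, which we show by Maurey's sampling argument \cite{pisier}.

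We then prove a lower bound of $\tilde\Omega(\min\{d,pH\}^2/\epsilon^3)$ for all algorithms, already for linear policies. If $J$ remains smooth when Gaussian noise is added to the actions, our upper and lower bounds match up to logarithms, including in the smoothness constants.

In summary, \eqref{eq:main} has the optimal exponents of $p$ and $\epsilon$, and the optimal exponent of $H$ in a bound free of $d$ lies between $2$ and $5/2$. Under the assumptions of \cite{vsb} alone we do not close this last gap. We do show that $5/2$ is optimal for gradient estimation with non-adaptive exploration.

\section{Problem Setup}

\subsection{Multi-step Control}
An episode starts at a random state $s_0$. At each time $t=0,\dots,H-1$ the learner sees $s_t$, picks any $a_t\in\R^p$, and moves to $s_{t+1}\sim\mathbb P(\cdot|s_t,a_t)$. States include the time index. Costs are nonnegative and observed, and the total cost $Y=\sum_{t<H}c(s_t,a_t)+c(s_H)$ is at most $\Qb$. The noise level $\sigma$ of \cite{vsb} is therefore at most $\Qb$, and we do not track it separately. The learner does not know the dynamics or the cost function, and cannot reset to a chosen state.

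The learner knows a class of deterministic policies $\pi(\theta,\cdot)$, $\theta\in\R^d$. Let $J(\theta)$ be the mean of $Y$ under $\pi(\theta,\cdot)$. Let $Q^t_\theta(s,a)$ be the expected cost from time $t$ on when $a$ is played at $s$ and the policy is followed afterwards. We write $\Psi_t=\nabla_\theta\pi(\theta,s_t)\in\R^{d\times p}$. Finally, $J_\nu(\theta)$ is the mean of $Y$ under the actions $a_t=\pi(\theta,s_t)+\nu\xi_t$, with independent $\xi_t\sim\mathcal N(0,I_p)$.

A function is $L$-smooth if its gradient is $L$-Lipschitz. We use the following assumptions, each for all $t,s,\theta$.
\begin{itemize}
\item[(A1)] $J$ is $L$-smooth.
\item[(A2)] $\pi(\cdot,s)$ is differentiable and $K$-Lipschitz, and $Q^t_\theta(s,\cdot)$ is $W$-Lipschitz.
\item[(A3)] $Q^t_\theta(s,\cdot)$ is $U$-smooth.
\end{itemize}
All three are assumed in the action space theorem of \cite{vsb}. An output $\hat\theta$ is \emph{$\epsilon$-stationary} if $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$. Our bounds involve two scale-free ratios,
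\[
\Rc=\frac{L\Qb}{\epsilon},\qquad \kappa=\frac{K^2U}{L}.
\]
We assume $\Rc\ge1$ and, increasing $U$ if necessary, $\kappa\ge H^{-2}$. The introduction treated $L,K,W,U,\Qb$ as constants. From now on $\Oc$ hides only universal constants, and a tilde also hides logarithms. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Descent with Estimated Gradients}
All of our algorithms start from an arbitrary $\theta_1$, run
\begin{equation}\label{eq:gd}
\theta_{i+1}=\theta_i-\hat g_i/L,\qquad i=1,\dots,T=\lceil4\Rc\rceil,
\end{equation}
and output one of $\theta_1,\dots,\theta_T$ uniformly at random. They differ only in the estimate $\hat g_i$ of $\nabla J(\theta_i)$. Mean squared error $\epsilon/2$ is enough (Lemma~\ref{lem:gd}). We set $\eta=\sqrt{\epsilon/8}$.

\section{Reinforcement Learning}

\subsection{Exploration in Parameter Space}
The usual estimator runs the policy at $\theta+\tau z$ and returns $Yz/\tau$. Any part of $z$ that left no trace on the trajectory adds variance and no signal. Algorithm~\ref{alg:par} averages this part out. It also adds a very small action noise, so that a real-valued action cannot encode all of $z$. We state it for a subspace, which we will need later.

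\begin{algorithm}[ht]
\caption{Gradient Estimate in Parameter Space}\label{alg:par}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\theta$, and $P\in\R^{d\times k}$ with orthonormal columns (return $0$ if $k=0$)
\STATE Set $\tau=\eta/(2L\sqrt k)$ and $\nu=\eta\tau/(2HW\sqrt p)$
\STATE Draw $z\sim\mathcal N(0,I_k)$ and run one episode with $a_t=\pi(\theta+\tau Pz,s_t)+\nu\xi_t$
\STATE Let $\bar z$ be the mean of the density on $\R^k$ proportional to
\[
x\mapsto\exp\Big(-\frac{\|x\|^2}{2}-\frac1{2\nu^2}\sum_{t<H}\|a_t-\pi(\theta+\tau Px,s_t)\|^2\Big)
\]
\STATE Return $g^{\rm par}=YP\bar z/\tau$
\end{algorithmic}
\end{algorithm}

Computing $\bar z$ needs no interaction and no knowledge of the dynamics. If $\pi$ is linear in $\theta$, it is a ridge regression. In general it is a $k$-dimensional integral, and we make no claim about its running time.

\paragraph{Assumptions and Analysis}
We bound $\E\|\bar z\|^2$ by twice the mutual information between $z$ and the trajectory, in the manner of \cite{russo}. That information is at most $pH\Lambda_k/2$, where
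\[
\Lambda_k=\log\big(e+32kK^2W^2H^2/\epsilon\big).
\]

\begin{theorem}\label{thm:par}
Assume (A1) and (A2). Let $\hat g_i$ be the average of $N=\lceil128\Rc^2d\min\{d,pH\Lambda_d\}\rceil$ runs of Algorithm~\ref{alg:par} with $P=I_d$. Then \eqref{eq:gd} gives an $\epsilon$-stationary output after
\[
\Oc\big(\Rc^3\,d\min\{d,\ pH\Lambda_d\}\big)\quad\text{episodes.}
\]
\end{theorem}

Thus parameter exploration is nearly linear in $d$ once $d$ exceeds $pH$. The quadratic bound of \cite{vsb} does not need (A2), but here $K$ and $W$ enter only through the logarithm.

\subsection{Exploration in Action Space}
The estimator of \cite{vsb} perturbs one action, at a random time, by a vector of length $\delta$. Its variance is of order $p^2H^2/\delta^2$ and its squared bias is of order $H^2\delta^2$, which together give $H^4$. Algorithm~\ref{alg:act} uses this estimator only on the orthogonal complement of $n$ sampled Jacobians. There the squared bias is $n$ times smaller, so $\delta$ can be $\sqrt n$ times larger. The remaining directions, at most $pn$ of them, are left to Algorithm~\ref{alg:par}.

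\begin{algorithm}[ht]
\caption{Gradient Estimate in Action Space with Bias Correction}\label{alg:act}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\theta$, and integers $n,N\ge1$
\STATE Set $\delta=\eta\sqrt n/(HKU)$
\STATE Run $n$ episodes of $\pi(\theta,\cdot)$, and keep from each the Jacobian $\Psi_t$ at an independent uniform time $t$
\STATE Let $P$ be an orthonormal basis of the span of all their columns
\FOR{$j=1$ to $N$}
\STATE Obtain $g_j^{\rm par}$ from Algorithm~\ref{alg:par} with input $(\theta,P)$
\STATE Draw $t$ uniformly from $\{0,\dots,H-1\}$ and $u$ uniformly from the unit sphere of $\R^p$
\STATE Run one episode of $\pi(\theta,\cdot)$ with $\delta u$ added to the action at time $t$
\STATE Set $g_j^{\rm act}=(pHY/\delta)(I-PP^\top)\Psi_tu$
\ENDFOR
\STATE Return $\hat g=\frac1N\sum_j(g_j^{\rm par}+g_j^{\rm act})$
\end{algorithmic}
\end{algorithm}

\paragraph{Assumptions and Analysis}
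We need only (A1)--(A3). The variances of the two estimators correspond to the two terms of
\[
\mathcal V(n)=p^2\Big(n\min\{n,H\Lambda_{pn}\}+\frac{\kappa^2H^4}{n}\Big).
\]

\begin{theorem}\label{thm:act}
Assume (A1)--(A3). For any $n\ge1$, let $\hat g_i$ come from Algorithm~\ref{alg:act} with $N=\lceil128\Rc^2\mathcal V(n)\rceil$. Then \eqref{eq:gd} gives an $\epsilon$-stationary output after $\Oc(\Rc^3\mathcal V(n))$ episodes. With the better of $n=\lceil\kappa H^{3/2}\rceil$ and $n=\lceil(\kappa H^2)^{2/3}\rceil$, this is
\[
\tilde\Oc\Big(\Rc^3\kappa p^2H^2\min\big\{\sqrt H,\ (\kappa H^2)^{1/3}\big\}\Big)
\ \le\ \tilde\Oc\Big(\frac{L^2K^2U\Qb^3\,p^2H^{5/2}}{\epsilon^3}\Big).
\]
\end{theorem}

The bound does not involve $d$, even in the logarithm. Theorems~\ref{thm:par} and~\ref{thm:act} together give \eqref{eq:main}. For the second choice of $n$, the proof also works with $z$ in place of $\bar z$. That version needs only Jacobians and linear algebra, and it uses $\Oc(\Rc^3\kappa^{4/3}p^2H^{8/3})$ episodes.

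\subsection{Perturbing Every Action}
REINFORCE \cite{williams} adds noise $\nu\xi_t$ at every step and returns $g=(Y/\nu)\sum_t\Psi_t\xi_t$, whose mean is $\nabla J_\nu(\theta)$. Assumption (A3) makes $J_\nu$ uniformly close to $J$. To compare their gradients as well, we add one condition.

\paragraph{Assumptions and Analysis}
\begin{itemize}
\item[(A4)] $J_\nu$ is $L$-smooth for every $\nu>0$.
\end{itemize}
Smoothness of $J_\nu$ is also assumed in \cite{montenegro}. If $L$ is derived by the chain rule from uniform derivative bounds on the dynamics, costs and policy, the same calculation gives (A4).

\begin{theorem}\label{thm:all}
Assume (A1)--(A4). Let $\hat g_i$ be the average of $N=\lceil64\Rc^2\kappa p^2H^2\rceil$ REINFORCE estimates with $\nu^2=\epsilon/(16LpHU)$. Then \eqref{eq:gd} gives an $\epsilon$-stationary output after $\Oc(\Rc^3\kappa p^2H^2)$ episodes.
\end{theorem}

\section{Lower Bounds}

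\subsection{Arbitrary Exploration}
The next theorem applies to every randomized algorithm with a fixed budget of episodes. The algorithm may choose each action from everything it has seen, and may output any point of $\R^d$.

\begin{theorem}\label{thm:low}
There is a universal $C$ with the following property. Let $m=\lceil32\log(2d\Rc)\rceil$, and suppose that
\[
\Rc\ge Cm^8,\qquad \min\{d,\ pH,\ \sqrt\kappa\,pH\}\ge Cm^2,\qquad W\ge\sqrt{2U\Qb}.
\]
Then there are a policy class that is linear in $\theta$ and a family of MDPs satisfying (A1)--(A4), such that any algorithm whose output is $\epsilon$-stationary on the whole family uses at least
\[
\frac{\Rc^3}{Cm^{26}}\min\{d^2,\ dpH,\ \kappa p^2H^2\}\quad\text{episodes.}
\]
\end{theorem}

The condition on $W$ is the Lipschitz bound that (A3) already implies (Lemma~\ref{lem:basic}). We have not optimized the power of $m$. The proof uses the chain method of \cite{carmon} and, as in \cite{xia}, attaches an estimation problem to each stage. The quadratic cost of estimating a direction from noisy values goes back to \cite{shamir}. The difficulty here is that an episode carries only $pH$ numbers, while the number of stages may be far larger. We therefore place the stages on a binary tree, so that a polylogarithmic number of coordinates records all progress.

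In the range of Theorem~\ref{thm:low}, Theorems~\ref{thm:par} and~\ref{thm:all} show that the minimax number of episodes under (A1)--(A4) is
\[
\tilde\Theta\Big(\frac{L^3\Qb^3}{\epsilon^3}\min\Big\{d^2,\ dpH,\ \frac{K^2U}{L}\,p^2H^2\Big\}\Big).
\]
The same holds under (A1)--(A3) whenever one of the first two terms is the smallest. Otherwise Theorem~\ref{thm:act} is within a factor $\tilde\Oc(\min\{\sqrt H,(\kappa H^2)^{1/3}\})$ of the optimum. Taking $\kappa=d$ shows that Theorem~\ref{thm:par} is optimal under its own assumptions, up to logarithms, once $W^2\ge2dL\Qb/K^2$.

\subsection{Non-adaptive Exploration}
Call a gradient estimator \emph{non-adaptive} if its choice of actions ignores the costs and terminal states observed while forming that estimate. It may use all other states to choose actions, and all the data to compute its answer. The estimators of \cite{vsb}, REINFORCE and Algorithm~\ref{alg:act} are non-adaptive. For fixed problem constants, Algorithm~\ref{alg:act} reaches mean squared error $\epsilon$ with $\tilde\Oc(p^2H^{5/2}/\epsilon^2)$ episodes. This is the best possible.

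\begin{theorem}\label{thm:non}
Let $\epsilon\le1/32$, $m=\lceil8\log(2pH/\epsilon)\rceil\le H$ and $d\ge pH^{3/2}$. There are a policy class and a family of MDPs satisfying (A1)--(A3), with $\Qb=K=1$ and universal $L,W,U$, on which every non-adaptive estimator of $\nabla J(0)$ with mean squared error at most $\epsilon$ uses at least $p^2H^{5/2}/(C\sqrt m\,\epsilon^2)$ episodes.
\end{theorem}

\section{Conclusion}
Exploration in parameter space has small bias but pays for every direction it explores. Exploration in action space does not pay for $d$, and most of its bias lies in a subspace that can be sampled. Using each method where the other is weak lowers the horizon dependence from $H^4$ to $H^{5/2}$ with no new assumption, and no algorithm can go below $H^2$. Whether exploration that adapts to observed costs can reach $H^2$ without (A4) remains open.

\begin{thebibliography}{99}\small
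\bibitem{bastani} O. Bastani. Sample complexity of estimating the policy gradient for nearly deterministic dynamical systems. arXiv:1901.08562, 2019.
\bibitem{burkholder} D. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem{flaxman} A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem{hikima} Y. Hikima, A. Takeda. Zeroth-order gradient estimators for stochastic problems with decision-dependent distributions. arXiv:2510.24929, 2025.
\bibitem{hollender} A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{COLT}, 2023.
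\bibitem{hoof} H. van Hoof, D. Tanneberg, J. Peters. Generalized exploration in policy search. \emph{Machine Learning}, 2017.
\bibitem{kakade} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kumar} H. Kumar, D. Kalogerias, G. Pappas, A. Ribeiro. Zeroth-order deterministic policy gradient. arXiv:2006.07314, 2020.
\bibitem{liu} C. Liu, Z. Wan, H. Ye, J. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549, 2026.
\bibitem{guided} N. Maheswaranathan et al. Guided evolutionary strategies: augmenting random search with surrogate gradients. \emph{ICML}, 2019.
\bibitem{montenegro} A. Montenegro, M. Mussi, A. M. Metelli, M. Papini. Learning optimal deterministic policies with stochastic policy gradients. \emph{ICML}, 2024.
\bibitem{nakashima} S. Nakashima, T. Kobayashi. Accelerating evolutionary strategy via Rao-Blackwellizing realization of uncertain input. arXiv:2608.02073, 2026.
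\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{russo} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{shamir} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013.
\bibitem{silver} D. Silver et al. Deterministic policy gradient algorithms. \emph{ICML}, 2014.
\bibitem{singhal} U. Singhal et al. How to guess a gradient. arXiv:2312.04709, 2023.
\bibitem{tu} S. Tu, B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. \emph{COLT}, 2019.
\bibitem{vsb} A. Vemula, W. Sun, J. A. Bagnell. Contrasting exploration in parameter and action space: a zeroth-order optimization perspective. arXiv:1901.11503, 2019.
\bibitem{williams} R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 1992.
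\bibitem{xia} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem{zhang} Y. Zhang, H. van Hoof. Deep coherent exploration for continuous control. \emph{ICML}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:par}}

The first two lemmas are standard. Part (b) below is the performance difference lemma \cite{kakade}.

\begin{lemma}\label{lem:basic}
(a) If $f$ is $\ell$-smooth on a Euclidean space and its values lie in an interval of length $\Delta$, then $\|\nabla f\|^2\le2\ell\Delta$.

(b) For any rule that chooses actions from the past, and any $\theta$,
\[
\E Y-J(\theta)=\sum_{t<H}\E\big[Q^t_\theta(s_t,a_t)-Q^t_\theta(s_t,\pi(\theta,s_t))\big].
\]

(c) Under (A2), $|J_\nu-J|\le HW\nu\sqrt p$. Under (A3), $|J_\nu-J|\le pHU\nu^2/2$.
\end{lemma}
\begin{proof}
For (a), a gradient step of size $1/\ell$ lowers $f$ by at least $\|\nabla f\|^2/(2\ell)$. For (b), let $V^t(s)=Q^t_\theta(s,\pi(\theta,s))$ and $V^H(s)=c(s)$. The $t$-th summand equals $\E[c(s_t,a_t)+V^{t+1}(s_{t+1})-V^t(s_t)]$, and the sum telescopes. For (c), apply (b) with $a_t=\pi(\theta,s_t)+\nu\xi_t$. Under (A2) each summand has absolute value at most $W\nu\sqrt p$. Under (A3) its first-order term has mean zero, since $\xi_t$ is independent of $s_t$, and the remainder is at most $U\nu^2p/2$.
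\end{proof}

\begin{lemma}\label{lem:gd}
Assume (A1). If $\E\|\hat g_i-\nabla J(\theta_i)\|^2\le\epsilon/2$ for all $i$, then the output of \eqref{eq:gd} is $\epsilon$-stationary.
\end{lemma}
\begin{proof}
By smoothness,
\[
J(\theta_{i+1})-J(\theta_i)\le-\frac{\ip{\nabla J(\theta_i)}{\hat g_i}}{L}+\frac{\|\hat g_i\|^2}{2L}
=\frac{\|\hat g_i-\nabla J(\theta_i)\|^2-\|\nabla J(\theta_i)\|^2}{2L}.
\]
Summing gives $\frac1T\sum_i\E\|\nabla J(\theta_i)\|^2\le2L\Qb/T+\epsilon/2\le\epsilon$.
\end{proof}

The next lemma bounds the bias and second moment of Algorithm~\ref{alg:par}.

\begin{lemma}\label{lem:par}
Under (A1) and (A2), for fixed $\theta$ and $P$,
\[
\|\E g^{\rm par}-PP^\top\nabla J(\theta)\|\le\eta,\qquad
\E\|g^{\rm par}\|^2\le32\epsilon\Rc^2k\min\{k,pH\Lambda_k\}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the trajectory and $\mathbb P_z$ its law given $z$. Let $\mathbb M$ be the law of a trajectory with actions $a_t\sim\mathcal N(\pi(\theta,s_t),\omega^2I_p)$, where $\omega^2=\nu^2+K^2\tau^2k/p$. The two laws share their transition kernels. So $d\mathbb P_z/d\mathbb M$ is the product of the ratios of the Gaussian action densities, and Bayes' rule gives $\bar z=\E[z|\mathcal T]$.

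\emph{Bias.} Since $Y$ is a function of $\mathcal T$, we have $\E[Y\bar z]=\E[Yz]=\E[J_\nu(\theta+\tau Pz)z]$. By Lemma~\ref{lem:basic}(c), replacing $J_\nu$ by $J$ changes the inner product of this vector with any unit vector by at most $HW\nu\sqrt p=\eta\tau/2$. Gaussian integration by parts gives
\[
\E[J(\theta+\tau Pz)z]/\tau=P^\top\E\nabla J(\theta+\tau Pz),
\]
which is within $L\tau\sqrt k=\eta/2$ of $P^\top\nabla J(\theta)$.

\emph{Second moment.} Jensen's inequality gives $\E\|\bar z\|^2\le k$. Next, any law $\varrho$ with mean $v$ satisfies $\KL(\varrho\,\|\,\mathcal N(0,I))\ge\|v\|^2/2$, by the Donsker--Varadhan inequality with test function $\ip v\cdot$. Applying this to the posterior and averaging,
\[
\tfrac12\E\|\bar z\|^2\le I(z;\mathcal T)\le\E_z\KL(\mathbb P_z\|\mathbb M).
\]
At every state the two action means differ by at most $K\tau\|z\|$. The chain rule for relative entropy therefore gives
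\[
\KL(\mathbb P_z\|\mathbb M)\le H\Big(\frac p2\log\frac{\omega^2}{\nu^2}+\frac{p\nu^2+K^2\tau^2\|z\|^2}{2\omega^2}-\frac p2\Big).
\]
The last two terms cancel in expectation, and $\omega^2/\nu^2=1+32kK^2W^2H^2/\epsilon$. Hence $\E\|\bar z\|^2\le pH\Lambda_k$. Finally, $Y^2/\tau^2\le32kL^2\Qb^2/\epsilon=32\epsilon\Rc^2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
By Lemma~\ref{lem:par}, $\hat g_i$ has conditional squared bias at most $\epsilon/8$ and variance at most $\epsilon/4$. Lemma~\ref{lem:gd} applies, and the number of episodes is $TN$.
\end{proof}

\section{Proof of Theorem~\ref{thm:act}}

We need the deterministic policy gradient formula \cite{silver}. We check that it holds under our assumptions.

\begin{lemma}\label{lem:dpg}
Under (A1)--(A3), $\nabla J(\theta)=\sum_{t<H}\E[\Psi_t\nabla_aQ^t_\theta(s_t,\pi(\theta,s_t))]$, with states drawn under $\pi(\theta,\cdot)$.
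\end{lemma}
\begin{proof}
Lemma~\ref{lem:basic}(b), started at time $t+1$, gives $|Q^t_{\theta'}-Q^t_\theta|\le HWK\|\theta'-\theta\|$. The difference is $2U$-smooth in $a$, so part (a) shows that $\nabla_aQ^t_{\theta'}\to\nabla_aQ^t_\theta$ uniformly as $\theta'\to\theta$. Part (b) also gives
\[
J(\theta')-J(\theta)=\sum_t\E\big[Q^t_{\theta'}(s_t,\pi(\theta',s_t))-Q^t_{\theta'}(s_t,\pi(\theta,s_t))\big].
\]
Put $\theta'=\theta+hv$, divide by $h$ and let $h\to0$. The quotients are bounded by $WK\|v\|$, so dominated convergence applies.
\end{proof}

The following lemma is where the dependence on the horizon improves.

\begin{lemma}\label{lem:act}
Under (A1)--(A3),
\[
\E\big\|\E[g^{\rm act}|P]-(I-PP^\top)\nabla J(\theta)\big\|^2\le\eta^2,\qquad
\|g^{\rm act}\|^2\le8\epsilon\Rc^2\kappa^2p^2H^4/n.
\]
\end{lemma}
\begin{proof}
The second claim follows from $\|g^{\rm act}\|\le pHK\Qb/\delta$. For the first, let $v$ be uniform in the unit ball of $\R^p$. Stokes' theorem gives $(p/\delta)\E[f(a+\delta u)u]=\E\nabla f(a+\delta v)$ for continuously differentiable $f$ \cite{flaxman}. Define
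\[
X(t,s)=H\,\nabla_\theta\pi(\theta,s)\Big(\E_v\nabla_aQ^t_\theta(s,\pi(\theta,s)+\delta v)-\nabla_aQ^t_\theta(s,\pi(\theta,s))\Big),
\]
so that $\|X\|\le HKU\delta$. Let $b=\E X(t,s_t)$, with $t$ uniform and $s_t$ drawn under $\pi(\theta,\cdot)$. The state $s_t$ and the costs paid before time $t$ are independent of $u$, so those costs contribute nothing to the mean. With Lemma~\ref{lem:dpg} we get
\[
\E[g^{\rm act}|P]=(I-PP^\top)(\nabla J(\theta)+b).
\]
The $n$ pairs $(t,s_t)$ used to build $P$ define independent copies $X_1,\dots,X_n$ of $X(t,s_t)$. The algorithm cannot compute these vectors, but each lies in the range of its Jacobian, and hence in the range of $P$. Therefore
\[
\E\|(I-PP^\top)b\|^2\le\E\Big\|b-\frac1n\sum_jX_j\Big\|^2\le\frac{(HKU\delta)^2}{n}=\eta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:act}]
Given $P$, the errors of the two estimators lie in orthogonal subspaces, so their squares add. Since $k\le pn$, Lemmas~\ref{lem:par} and~\ref{lem:act} give
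\[
\E\|\hat g-\nabla J(\theta)\|^2\le2\eta^2+32\epsilon\Rc^2\mathcal V(n)/N\le\epsilon/2.
\]
Lemma~\ref{lem:gd} applies. As $n\le\mathcal V(n)$, the number of episodes is $T(n+2N)=\Oc(\Rc^3\mathcal V(n))$.

Since $\kappa H^2\ge1$, the choice $n=\lceil(\kappa H^2)^{2/3}\rceil$ gives
\[
\mathcal V(n)\le p^2(n^2+\kappa^2H^4/n)\le5p^2(\kappa H^2)^{4/3}.
\]
This uses only $\E\|\bar z\|^2\le k$, so it also covers the version with $z$ in place of $\bar z$, with $N$ set from this bound. It proves the claim if $(\kappa H^2)^{1/3}\le\sqrt H$. Otherwise $\kappa H^{3/2}\ge1$, and $n=\lceil\kappa H^{3/2}\rceil$ gives $\mathcal V(n)\le3\Lambda_{pn}\kappa p^2H^{5/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Draw an episode from the noisy policy at $\theta$, and put $\Delta_t=\pi(\theta',s_t)-\pi(\theta,s_t)$. A change of measure gives
\[
J_\nu(\theta')=\E\Big[Y\exp\sum_t\Big(\frac{\ip{\xi_t}{\Delta_t}}{\nu}-\frac{\|\Delta_t\|^2}{2\nu^2}\Big)\Big].
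\]
Since $\|\Delta_t\|\le K\|\theta'-\theta\|$, we may differentiate under the expectation, and so $\E g=\nabla J_\nu(\theta)$.

The function $J_\nu-J$ is $2L$-smooth. By Lemma~\ref{lem:basic}(c) its values lie in an interval of length $pHU\nu^2$. Lemma~\ref{lem:basic}(a) then bounds the squared bias by $4LpHU\nu^2=\epsilon/4$. The vectors $\Psi_t\xi_t$ are martingale differences, so
\[
\E\|g\|^2\le\Qb^2pHK^2/\nu^2=16\epsilon\Rc^2\kappa p^2H^2.
\]
The average of $N$ estimates has variance at most $\epsilon/4$, and Lemma~\ref{lem:gd} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}

We construct hard functions, prove four lemmas, and then embed the functions in an MDP. Symbols other than the problem parameters and $m$ are local to this appendix. Fix integers $n,q\ge1$ and $1\le\ell\le m$, and let $M=2^\ell$. Let $h$ be a fixed nondecreasing $C^\infty$ function with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$.

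\paragraph{Stages.}
For each stage $i\in[M]$ and context $\omega\in[q]$, draw an independent uniform $\phi^{i,\omega}\in(\R/2\pi\mathbb Z)^n$. We often omit $\omega$. For $x\in\R^n$ let
\[
A_i(x)=\frac1n\sum_{l=1}^n\cos(\sqrt n\,x_l-\phi^i_l),\quad
Z_i(x)=\frac1n\sum_{l=1}^n\cos\big(2(\sqrt n\,x_l-\phi^i_l)\big),\quad
e_i=h(4Z_i-1).
\]
These functions, their gradients and their Hessians are bounded by universal constants. We have $e_i=0$ when $Z_i\le1/4$. Also $\|\nabla A_i\|^2=(1-Z_i)/2$, so
\begin{equation}\label{eq:leaf}
e_i(x)<1\quad\Longrightarrow\quad\|\nabla A_i(x)\|\ge1/2.
\end{equation}

\paragraph{The tree.}
The stages are the leaves of a complete binary tree of height $\ell$. For $i<M$, internal node $i$ is the lowest common ancestor of leaves $i$ and $i+1$. It has an independent uniform key $u_i\in\{\pm m^{-1/2}\}^m$, shared by all contexts. Let $w=(w_1,\dots,w_\ell)$, with one vector $w_j\in\R^m$ for each height. For a node $i$ of height $j$ put
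\[
\tau_i=2\ip{u_i}{w_j}-\rho_j,\qquad \rho_j=\sqrt{1+\|w_j\|^2}.
\]
Then $1\le\|\nabla\tau_i\|\le3$, $\|\nabla^2\tau_i\|\le1/\rho_j$ and $\tau_i\le\rho_j$. With $R_j=2^{j/2}$, define the nondecreasing functions
\[
\alpha_j(t)=h\Big(\frac{t-1}{R_j}\Big),\quad
\psi_j(t)=\int_{-\infty}^th(s)h(R_j+2-s)\,ds,\quad
\gamma(t)=\int_{-\infty}^th(s+5)h(2-s)\,ds.
\]
Thus $0\le\psi_j\le R_j+2$ with $\psi_j'=1$ on $[1,R_j+1]$, and $0\le\gamma\le7$ with $\gamma'=1$ on $[-4,1]$. Both $\alpha_j$ and $\psi_j$ vanish for $t\le0$.

Let $\beta=C_0\ell$, with $C_0$ universal and so large that $\beta/2-7\ell\sup\|\nabla e_i\|\ge1$. Put $D_0=2\beta$ and $D_j=2D_{j-1}+R_j+9$. Leaf $i$ carries the function $\beta(A_i-1)$. An internal node $i$ of height $j$, whose left and right children carry $F^-$ and $F^+$, carries
\begin{equation}\label{eq:rec}
(1-\alpha_j(\tau_i))F^-+\alpha_j(\tau_i)(F^+-D_{j-1})-\psi_j(\tau_i)-e_i(x)\gamma(\tau_i).
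\end{equation}
Let $F_\omega(x,w)$ be the function at the root.

\begin{lemma}\label{lem:reg}
The functions at height $j$ take values in $[-D_j,0]$. Moreover $|F_\omega|\le C\ell M$, $\|\nabla F_\omega\|\le C\ell\sqrt M$ and $\|\nabla^2F_\omega\|\le C\ell^2$.
\end{lemma}
\begin{proof}
The range follows by induction, and $D_j\le C\beta R_j^2$. Since $h'(s)\le C\max\{s,0\}$, we have $\alpha_j'(\tau_i)\le C\rho_j/R_j^2$. Hence the composite $\alpha_j(\tau_i)$ has gradient at most $C/R_j$ and Hessian at most $C/R_j^2$. The last two terms of \eqref{eq:rec} have gradients and Hessians at most $C$. If $G_j$ and $L_j$ are the largest gradient and Hessian norms at height $j$, the product rule gives
\[
G_j\le G_{j-1}+C\frac{D_{j-1}}{R_j}+C,\qquad
L_j\le L_{j-1}+C\frac{G_{j-1}}{R_j}+C\frac{D_{j-1}}{R_j^2}+C.
\]
As $G_0,L_0\le\beta$, we get $G_j\le C\beta R_j$ and then $L_j\le C\beta(j+1)$.
\end{proof}

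We next add a term that pulls $w$ toward the origin. Let $R_*=2R_\ell+4$ and $v(0)=0$. Let $v'(r)$ equal $\min\{r,1/4\}$ on $[0,R_*]$, equal $r$ on $[2R_*,\infty)$, and interpolate linearly in between. Put
\[
f_\omega(x,w)=F_\omega(x,w)+\sum_{j=1}^\ell v(\|w_j\|).
\]
For $\mathbf x=(x^1,\dots,x^q)$, define
\[
\Gamma_f(\mathbf x,w)^2=\frac1q\sum_\omega\|\nabla_xf_\omega(x^\omega,w)\|^2+\Big\|\frac1q\sum_\omega\nabla_wf_\omega(x^\omega,w)\Big\|^2.
\]
Call $\mathbf x$ \emph{unfinished} if $Z^\omega_M(x^\omega)\le1/4$ for all $\omega$.

\begin{lemma}\label{lem:grad}
If $\mathbf x$ is unfinished, then $\Gamma_f(\mathbf x,w)\ge1/4$ for every $w$.
\end{lemma}
\begin{proof}
Walk down from the root. At node $i$ of height $j$, go left if $\tau_i\le1$, go right if $\tau_i\ge R_j+1$, and stop otherwise. The walk does not depend on $\omega$. At a visited node or leaf, the weights $\alpha$ of all ancestors are $0$ or $1$. So, with the higher components of $w$ held fixed, $F_\omega$ equals the function carried there, plus a constant, minus the ancestors' terms $e_{i'}(x)\gamma(\tau_{i'})$.

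Let $\bar e_i=\frac1q\sum_\omega e_i^\omega(x^\omega)$. Lemma~\ref{lem:reg} gives $F^--F^++D_{j-1}\ge0$. Hence, at a visited node $i$ of height $j$,
\[
y:=\frac1q\sum_\omega\nabla_{w_j}f_\omega=v'(\|w_j\|)\hat w-b\nabla\tau_i
\quad\text{with}\quad b\ge\psi_j'(\tau_i)+\bar e_i\gamma'(\tau_i)\ge0,
\]
where $\hat w=w_j/\|w_j\|$, or $0$ if $w_j=0$. We claim that $\|y\|\ge1/4$ in each of two cases.
\begin{itemize}
\item[(i)] $\tau_i\le-4$. Since $\tau_i\ge-3\|w_j\|-1$, we have $\|w_j\|\ge1$. Also $\ip{\nabla\tau_i}{w_j}=\tau_i+1/\rho_j<0$. So $\ip y{\hat w}\ge1/4$.
\item[(ii)] $-4\le\tau_i\le R_\ell+1$ and $b\ge1/2$. If $\|w_j\|\le R_*$, then $\|y\|\ge b-1/4$. Otherwise $\ip{u_i}{\hat w}=(\tau_i+\rho_j)/(2\|w_j\|)\in[0,3/4]$. The part of $\nabla\tau_i$ orthogonal to $\hat w$ then has norm at least $\sqrt7/2$, and so $\|y\|\ge b$.
\end{itemize}
If the walk stops at an internal node, then $b\ge1$ there and (ii) applies. Suppose it reaches leaf $i$. If $\bar e_i<1/2$, then more than half of the contexts have $e_i^\omega(x^\omega)<1$. For these, \eqref{eq:leaf} and the choice of $\beta$ give $\|\nabla_xf_\omega\|\ge1$, so $\Gamma_f^2\ge1/2$. If $\bar e_i\ge1/2$, then $i<M$ because $\mathbf x$ is unfinished. The walk went left at internal node $i$, so $\tau_i\le1$, and (i) or (ii) applies at that node.
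\end{proof}

The functions $f_\omega$ are unbounded, whereas costs must be bounded. We repair this by tiling space with copies of $\pm f_\omega$. Periodic tiling is used for the same purpose, in two dimensions, in \cite{hollender}.

Let $g_\omega=f_\omega-\|w\|^2/2$ and $S=C_1\ell\sqrt M$, with $C_1\ge1$ a large universal constant. Define $\zeta$ by $\zeta(0)=0$ and $\zeta'(t)=(-1)^k(t-4Sk)$ for $|t-4Sk|\le2S$, $k\in\mathbb Z$. It is $1$-smooth with values in $[0,4S^2]$. For each $\mathbf k\in\mathbb Z^{2\ell m}$, fix a set $I$ of $\ell m$ coordinates $l$ on which $(-1)^{k_l}$ takes a common value $\varsigma$. For $z=4S\mathbf k+y$ with $\|y\|_\infty\le2S$, put
\[
\tilde f_\omega(x,z)=\sum_{l=1}^{2\ell m}\zeta(z_l)+\varsigma\,h(2-\|y\|/S)\,g_\omega(x,y_I).
\]

\begin{lemma}\label{lem:tile}
There is a universal $C_2$ such that, with $B=C_2m^4\ge\beta$, each $\tilde f_\omega$ is $B$-smooth and satisfies $|\tilde f_\omega|\le BM$. If $\mathbf x$ is unfinished, then $\Gamma_{\tilde f}(\mathbf x,z)\ge1/4$ for every $z$.
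\end{lemma}
\begin{proof}
The function $v'$ is $2$-Lipschitz and $0\le v'(r)\le r$, so $v(\|\cdot\|)$ is $2$-smooth. Also $|v(r)-r^2/2|\le2R_*^2$ and $|v'(r)-r|\le2R_*$. By Lemma~\ref{lem:reg}, $|g_\omega|\le C\ell M$, $\|\nabla g_\omega\|\le C\ell\sqrt M$, and $g_\omega$ is $C\ell^2$-smooth. The cutoff $h(2-\|y\|/S)$ has gradient at most $C/S$ and Hessian at most $C/S^2$. It vanishes with all its derivatives on the boundary of each cube. Thus $\tilde f_\omega$ is $C\ell^2$-smooth and bounded by $C\ell^3mM$.

If $\|y\|\ge S$, the first term of $\tilde f_\omega$ has a gradient of norm $\|y\|$, the same for all $\omega$. The gradient of the second term is at most $C\ell\sqrt M$, with $C$ independent of $C_1$. For large $C_1$ this is at most $S/2$, so $\Gamma_{\tilde f}\ge S/2$. If $\|y\|<S$, then locally $\tilde f_\omega$ equals $\varsigma f_\omega(x,y_I)$ plus a function of the other coordinates of $y$, and Lemma~\ref{lem:grad} applies.
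\end{proof}

The last lemma shows that noisy bits reveal a stage slowly. Its proof is an integration by parts, as for the van Trees inequality.

\begin{lemma}\label{lem:info}
Let $\phi$ be uniform on $(\R/2\pi\mathbb Z)^n$. Let $b=(b_1,\dots,b_k)$ be bits such that $\mathsf p_j=\Pr(b_j=1\mid\phi,b_{<j})$ is smooth in $\phi$ and lies in $[1/4,3/4]$. Suppose that $\sum_j\|\nabla_\phi\mathsf p_j\|^2\le\mathcal I$ always. Then, for any function $\vartheta(b)\in\R^n$, the variable $Z=\frac1n\sum_l\cos(2(\vartheta_l-\phi_l))$ satisfies
\[
(\E Z^{2m})^{1/2m}\le\sqrt{2m/n}+4m\sqrt{\mathcal I/n}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma=\nabla_\phi\log\Pr(b|\phi)$. Given $\phi$, it is a sum of martingale differences of norms at most $4\|\nabla_\phi\mathsf p_j\|$. Burkholder's inequality \cite{burkholder} bounds the $L^{2m}$ norm of a Hilbert space valued martingale by $2m-1$ times that of its square function. So $\|\Sigma\|_{L^{2m}}\le8m\sqrt{\mathcal I}$.

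For fixed $b$ we have $\Delta_\phi Z=-4Z$ and $\|\nabla_\phi Z\|\le2/\sqrt n$. Integrate $\Pr(b|\phi)Z^{2m-1}\Delta_\phi Z$ by parts on the torus and sum over $b$. This gives
\[
4\E Z^{2m}=(2m-1)\E\big[Z^{2m-2}\|\nabla_\phi Z\|^2\big]+\E\big[Z^{2m-1}\ip{\nabla_\phi Z}\Sigma\big].
\]
With $a=(\E Z^{2m})^{1/2m}$, H\"older's inequality yields $a^2\le2m/n+4m\sqrt{\mathcal I/n}\,a$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Parameters.} Let $M=2^\ell$ be the largest power of two with $M\le\Rc/(256B^2)$. The hypotheses give $1\le\ell\le m$. Set
\[
r=\lceil\kappa^{-1/2}\rceil\le H,\quad n_0=\min\{d,p\lfloor H/r\rfloor\},\quad n=\lfloor n_0/2\rfloor,\quad q=\min\{\lfloor\kappa r^2\rfloor,\lfloor d/n_0\rfloor\}\ge1.
\]
Since $p\lfloor H/r\rfloor\ge pH\min\{1,\sqrt\kappa\}/4$, the hypotheses give $n\ge512m^2$. Hence $n+2\ell m\le n_0$ and $qn+2\ell m\le d$. Moreover,
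\begin{equation}\label{eq:qn}
qn^2\ge C^{-1}\min\{\kappa r^2n_0^2,\ dn_0\}\ge C^{-1}\min\{d^2,\ dpH,\ \kappa p^2H^2\}.
\end{equation}
The second inequality is clear if $n_0=d$. Otherwise $n_0\ge pH/(2r)$, so $\kappa r^2n_0^2\ge\kappa p^2H^2/4$. In that case $dn_0\ge dpH/2$ if $r=1$, and $dn_0\ge n_0^2\ge\kappa p^2H^2/16$ if $r>1$.

\emph{The MDP.} Split $\theta$ into $\theta^0\in\R^{2\ell m}$, $\theta^1,\dots,\theta^q\in\R^n$, and unused coordinates. The initial state holds a uniform context $\omega\in[q]$. Later states hold $\omega$, the time and the past actions. In each of $r$ disjoint stretches of $\lfloor H/r\rfloor$ steps, the policy outputs the coordinates of $K(\theta^\omega,\theta^0)$, $p$ at a time. All other action coordinates are zero. This policy is linear and $K$-Lipschitz in $\theta$.

Whatever actions are played, the environment averages the $r$ reports of each coordinate and divides by $K$, obtaining a vector $(\bar\theta^\omega,\bar\theta^0)$. With $\lambda^2=4ML/\Qb$, call $(x,z)=(\lambda\sqrt q\,\bar\theta^\omega,\lambda\bar\theta^0)$ the \emph{query} of the episode. The terminal state is a bit that equals $1$ with probability
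\[
\frac12+\frac{\tilde f_\omega(x,z)}{4BM}\in[1/4,3/4].
\]
The terminal cost is $\Qb$ times this bit, and there are no other costs. Thus
\[
J(\theta)=\frac\Qb2+\frac{\Qb}{4BMq}\sum_\omega\tilde f_\omega(\lambda\sqrt q\,\theta^\omega,\lambda\theta^0).
\]
By Lemma~\ref{lem:tile} and Jensen's inequality, $J$ is smooth with constant $\Qb\lambda^2/(4M)=L$. Action noise adds independent Gaussian noise to the coordinates of $\bar\theta$. So $J_\nu$ is a Gaussian convolution of $J$, and (A4) holds.

The expected cost is $qL$-smooth in $(\bar\theta^\omega,\bar\theta^0)$. Later actions of the policy do not depend on $a_t$, which enters through a linear map of norm at most $1/(rK)$. So $Q^t_\theta(s,\cdot)$ is smooth with constant $qL/(rK)^2\le U$. It is $W$-Lipschitz by Lemma~\ref{lem:basic}(a). This verifies (A1)--(A4). If $\mathbf x=(\lambda\sqrt q\,\theta^\omega)_\omega$ is unfinished, then
\begin{equation}\label{eq:big}
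\|\nabla J(\theta)\|^2=\frac{L\Qb}{4B^2M}\Gamma_{\tilde f}(\mathbf x,\lambda\theta^0)^2\ge\frac{L\Qb}{64B^2M}\ge4\epsilon.
\end{equation}

\emph{A simulated environment.} Let $N_1=\lfloor(Mn/(32m))^2\rfloor\ge m$. Consider an algorithm that runs $N=(M-1)qN_1$ episodes, and split them into $M-1$ consecutive phases of equal length. In phase $i$, a simulator answers queries using the construction above with $e_j$, $\alpha(\tau_j)$ and $\psi(\tau_j)$ replaced by zero at all nodes $j\ge i$. The range bounds are unchanged.

Each leaf $j>i$ now has weight zero, since it lies in the right subtree of node $j-1$. So the simulated function does not involve $u_j$ for $j\ge i$, or $\phi^j$ for $j>i$. It involves $\phi^i$ only through $\beta A_i$, with a coefficient in $[-1,1]$.

Say that the simulated run \emph{fails} if one of the following happens.
\begin{itemize}
\item[(a)] Some context occurs more than $2N_1$ times in some phase.
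\item[(b)] A query in some phase $i$ has $\tau_j>0$ or $Z_j>1/4$ for some $j\ge i$.
\item[(c)] The vector $\mathbf x$ of the output is not unfinished.
\end{itemize}
Outside (b), the simulated and true probabilities agree at every query. Generate both runs from the same contexts, the same seed for the algorithm and the same uniform variables for the bits. They then coincide unless the simulated run fails.

\emph{Probability of failure.} By the Chernoff bound, (a) has probability at most $Mqe^{-m/3}$. Condition on a sequence of contexts outside (a), and on the seed. In the simulated run, a query of phase $i$ is independent of $u_j$ for $j\ge i$. The event $\tau_j>0$ requires $u_j$ to have inner product above $1/2$ with a unit vector determined by the query. By Hoeffding's inequality it has probability at most $e^{-m/8}$.

For $Z_j$ at an episode with context $\omega$, condition also on all hidden variables except $\phi=\phi^{j,\omega}$, and apply Lemma~\ref{lem:info} to the earlier bits. If $j>i$, none of their conditional probabilities depends on $\phi$. If $j=i$, at most $2N_1$ do, and each of these has $\|\nabla_\phi\mathsf p\|\le\beta/(4BM\sqrt n)\le1/(4M\sqrt n)$. In both cases
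\[
(\E Z_j^{2m})^{1/2m}\le\sqrt{2m/n}+\frac{m\sqrt{2N_1}}{Mn}\le\frac18,
\]
so $\Pr(Z_j>1/4)\le4^{-m}$. The same bound holds for each $Z_M^\omega$ at the output, because no phase uses $\phi^M$. Since $N\le M^3d^2$ and $M\le\Rc$, the failure probability is at most
\[
Mqe^{-m/3}+NMe^{-m/8}+(NM+q)4^{-m}\le4M^4d^2e^{-m/8}\le\frac14.
\]
By \eqref{eq:big}, the true run has $\E\|\nabla J(\hat\theta)\|^2\ge3\epsilon$ on average over the hidden variables, and hence for some choice of them. Finally, $N\ge M^3qn^2/(Cm^2)$ and $M\ge\Rc/(Cm^8)$. Together with \eqref{eq:qn}, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:non}}

\begin{proof}
Let $n=pH$, $q=\lfloor\sqrt{H/m}\rfloor$ and $\lambda^2=8\epsilon\le1/4$, and let $h$ be as above. For each $\omega\in[q]$ draw an independent uniform $u^\omega\in\{\pm n^{-1/2}\}^n$. As before, the MDP draws a uniform context $\omega$ and records the actions. Let $a\in\R^n$ be their concatenation, and put
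\[
y=\sqrt q\,a/\lambda,\qquad S=\ip{u^\omega}y,\qquad E=\|y\|^2/q.
\]
The only cost is a terminal bit with mean $1/2+\lambda^2\Xi(y)$, where
\[
\Xi=h(2-E)\sin(S-G),\qquad G=S\,h(qE-1)\,h(2-S^2/E^2),
\]
and $G=0$ for $E\le1/q$. The parameters contain blocks $\theta^1,\dots,\theta^q\in\R^n$. In context $\omega$ the policy plays $a=\theta^\omega/\sqrt{1+q\|\theta^\omega\|^2/\lambda^2}$, $p$ coordinates at a time. This map is $1$-Lipschitz.

\emph{Assumptions.} Under the policy, $y=\chi(\sqrt q\,\theta^\omega/\lambda)$ with $\chi(x)=x/\sqrt{1+\|x\|^2}$. Then $\|y\|<1$, and so
\[
J(\theta)=\frac12+\frac{\lambda^2}q\sum_\omega\sin\ip{u^\omega}{\chi(\sqrt q\,\theta^\omega/\lambda)}.
\]
This function is $C$-smooth. The $qn$ relevant coordinates of $\nabla J(0)$ equal $\pm\lambda/\sqrt{qn}$, with the signs of the vectors $u^\omega$.

Let $\nabla_t$ denote differentiation in the $p$ coordinates of $y$ that belong to time $t$. We have
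\[
\|\nabla_tS\|=H^{-1/2}\le1/q,\qquad\|\nabla_tE\|\le2\sqrt{E/q},\qquad\|\nabla_t^2E\|=2/q.
\]
The function $G$ is supported on $E\ge1/q$, $|S|\le2E$. There its first derivatives in $(S,E)$ are at most $C$, its second derivatives are at most $C/E$, and $\|\nabla_tS\|\le\sqrt{E/q}$. So $\|\nabla_tG\|\le C\sqrt{E/q}$ and $\|\nabla_t^2G\|\le C/q$. Since $\Xi$ vanishes for $E\ge2$, it follows that $\|\nabla_t^2\Xi\|\le C/q$. The Hessian of $Q^t_\theta(s,\cdot)$ is $q\nabla_t^2\Xi$, which gives (A3). Lemma~\ref{lem:basic}(a) gives the Lipschitz bound in (A2).

\emph{Information.} Suppose the estimator uses $N\le qn^2/(344\lambda^4)$ episodes. Its actions are independent of the vectors $u^\omega$. If $\|y\|\ge1$, Hoeffding's inequality gives $\Pr(|S|>E)\le2e^{-n/(2q^2)}\le2e^{-m/2}$. Whenever $\|y\|\le1$ or $|S|\le E$, the function $\Xi$ equals
\[
\Xi_0=h(2-E)\sin\big(S\,[1-h(\|y\|^2-1)]\big).
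\]
So the experiment can be coupled with one that uses $\Xi_0$, and the two differ with probability at most $2Ne^{-m/2}\le1/8$.

Flipping the $l$-th sign of $u^\omega$ changes $\Xi_0$ only in episodes with context $\omega$ and $\|y\|^2\le2$, and then by at most $2|y_l|/\sqrt n$. Bernoulli laws with means in $[1/4,3/4]$ have relative entropy at most $16/3$ times the squared difference of their means. Summed over all $qn$ flips, the relative entropy between the laws of the data is therefore at most $43N\lambda^4/n$. Its average over flips is at most $1/8$, so by Pinsker's inequality the average total variation distance is at most $1/4$.

Any guess of the signs is thus wrong on at least a $3/8$ fraction in expectation under $\Xi_0$, and on at least a $1/4$ fraction under $\Xi$. Each wrong sign costs $\lambda^2/(qn)$ in squared error. The mean squared error is then at least $\lambda^2/4=2\epsilon$ for some choice of the signs. Hence the estimator needs more than $qn^2/(344\lambda^4)\ge p^2H^{5/2}/(C\sqrt m\,\epsilon^2)$ episodes.
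\end{proof}

\end{document}
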